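\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\h}[1]{\mathbf{#1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lipf}{\mathrm{Lip}_{\nabla f}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{A Short Convergence Proof for ADMM and Linearized ADMM\\
in Weakly Convex Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mei, Ke, Lou, and Ahn showed that the alternating direction method of multipliers (ADMM) and its linearized variant (LADMM), applied to a smooth convex function plus a weakly convex function, converge along a subsequence to a directional stationary point. We give a short proof of both results that works with the objective itself and uses no augmented Lagrangian or envelope function. One proximal-gradient inequality, shared by the two methods, supplies descent, boundedness, and stationarity. Each method then needs only a two-line estimate of squared norms. The proof covers all penalty parameters allowed by the original theorems and makes no use of the weak convexity modulus.
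\end{abstract}

\section{Introduction}

Many models in statistics and signal processing combine a smooth convex loss $f$ with a nonconvex regularizer $g$. Often $g$ is weakly convex, meaning that $g+\frac{\sigma_g}{2}\|\cdot\|^2$ is convex for some $\sigma_g>0$. The alternating direction method of multipliers (ADMM) \citep{gabay1976} suits such models because it treats $f$ and $g$ in separate subproblems. Its linearized variant (LADMM) turns the subproblem for $f$ into an explicit step.

\citet[Theorems 3 and 4]{mei2026} proved that, when $f+g$ is coercive, each method has a subsequence converging to a directional stationary point, provided that the penalty parameter satisfies
\begin{align}
\rho&>\max\{\sigma_g,\ \sqrt2\,\lipf\} &&\text{for ADMM},\label{cond:admm}\\
\rho&>\max\{\sigma_g,\ 1+\lipf,\ \lipf(1+2\lipf)\} &&\text{for LADMM}.\label{cond:ladmm}
\end{align}
Here $\lipf$ is a Lipschitz constant of $\nabla f$. Like \citet{li2015} and \citet{hong2016}, they follow the augmented Lagrangian. Its change is estimated over each of the three updates, a second argument bounds it from below, and a third identifies the cluster points. For LADMM, the descent estimate and the lower bound are derived again for a corrected Lagrangian. Related linearized schemes were analyzed in this manner by \citet{liu2019} and \citet{yashtini2022}. For exact ADMM, the simplest analysis we know is that of \citet{themelis2020}. They rewrite the method as Douglas--Rachford splitting, compare the Douglas--Rachford envelope with the objective, and prove that the envelope decreases. Their result allows a general lower semicontinuous $g$ and, for convex $f$, every $\rho>\lipf$. It does not cover LADMM.

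Our argument is closest to two analyses in which $g$ is convex. \citet[Section 3.2]{davis2017} showed that the objective plus suitable squared differences decreases along convex Douglas--Rachford splitting with a small step size. The sequence that we monitor for ADMM is one of theirs. \citet{wen2017} used a sequence of the same type for the extrapolated proximal gradient method. We also rely on the known fact that the $g$-update of exact Douglas--Rachford splitting, and hence of ADMM, is a proximal-gradient step \citep{patrinos2014,themelis2020}.

The contributions of this note are the following.
\begin{enumerate}
\item We write the $g$-update of both methods as a proximal-gradient step whose center may be shifted. Function values then need to be estimated only once, in Lemma~\ref{lem:basic}. The resulting merit sequence is the objective plus squares, so it needs no separate lower bound, and the same lemma identifies the cluster points.
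\item We show that this sequence decreases without any convexity or weak convexity of $g$. The conditions are $\rho\ge\frac43\lipf$ for ADMM and $\rho>(1+\sqrt2)\lipf$ for LADMM, which are implied by \eqref{cond:admm} and \eqref{cond:ladmm}, respectively. Our ADMM range lies within that of \citet{themelis2020}, so for that method only the proof is new.
\end{enumerate}

Section~\ref{sec:form} states the problem and the two methods, Section~\ref{sec:theory} contains the proofs, and Section~\ref{sec:concl} concludes.

\section{Formulation and algorithms}\label{sec:form}

Let $\|\cdot\|$ be the Euclidean norm. The problem is
\begin{equation}\label{prob}
\min_{\x\in\R^n}\ \zeta(\x)\triangleq f(\x)+g(\x),
\end{equation}
and the following assumptions hold throughout.
\begin{enumerate}
\item[(A1)] $\zeta(\x)\to\infty$ as $\|\x\|\to\infty$.
\item[(A2)] $\inf\zeta>-\infty$.
\item[(A3)] $g:\R^n\to\R$ is lower semicontinuous and directionally differentiable.
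\item[(A4)] $f:\R^n\to\R$ is convex and differentiable, and $\nabla f$ is Lipschitz with constant $\lipf>0$.
\end{enumerate}
These are the assumptions of \citet{mei2026}, with weak convexity removed from (A3).

\begin{definition}[directional stationary point]
We call $\x^*$ directional stationary (d-stationary) for \eqref{prob} if
\[
\zeta'(\x^*;\h u)\triangleq\lim_{\tau\downarrow0}\frac{\zeta(\x^*+\tau\h u)-\zeta(\x^*)}{\tau}\ge0
\qquad\text{for all }\h u\in\R^n.
\]
\end{definition}

\subsection{ADMM}

Given $\rho>0$ and an arbitrary starting point $(\x^0,\z^0,\h v^0)$, ADMM computes
\begin{equation}\label{admm}
\left\{
\begin{aligned}
\x^{t+1}&\in\argmin_{\x}\ g(\x)+\tfrac\rho2\|\x-\z^t+\h v^t\|^2,\\
\z^{t+1}&=\argmin_{\z}\ f(\z)+\tfrac\rho2\|\x^{t+1}-\z+\h v^t\|^2,\\
\h v^{t+1}&=\h v^t+\x^{t+1}-\z^{t+1}.
\end{aligned}
\right.
\end{equation}
Since $g\ge\inf\zeta-f$, the $\x$-subproblem is coercive, and therefore solvable, whenever $\rho>\lipf$. Any of its minimizers may be chosen.

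\subsection{Linearized ADMM}

LADMM is \eqref{admm} with $f(\z)$ replaced by $f(\z^t)+\langle\nabla f(\z^t),\z-\z^t\rangle$. For every $t\ge0$, the optimality condition of the $\z$-subproblem reads
\begin{equation}\label{eq:v}
\rho\h v^{t+1}=\nabla f(\z^{t+1})\quad\text{for ADMM},
\qquad
\rho\h v^{t+1}=\nabla f(\z^{t})\quad\text{for LADMM}.
\end{equation}

\section{Theoretical analysis}\label{sec:theory}

Section~\ref{sec:common} reduces the convergence of either method to an inequality between squared norms. We check that inequality for ADMM in Section~\ref{sec:admm} and for LADMM in Section~\ref{sec:ladmm}.

Replacing $(f,g,\rho)$ by $(f/\rho,g/\rho,1)$ changes neither the iterates nor the d-stationary points. In the lemmas and in all proofs we therefore take $\rho=1$, and the rescaled gradient has Lipschitz constant
\[
L\triangleq\lipf/\rho .
\]
The theorems and remarks are stated in the original units.

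\subsection{A criterion for stationarity}\label{sec:common}

We use two textbook properties of a convex function with $L$-Lipschitz gradient \citep[Theorem 2.1.5]{nesterov2004}: for all $\y,\z\in\R^n$,
\begin{gather}
0\le f(\y)-f(\z)-\langle\nabla f(\z),\y-\z\rangle\le\tfrac L2\|\y-\z\|^2,\label{eq:smooth}\\
\|\nabla f(\y)-\nabla f(\z)\|^2\le L\langle\nabla f(\y)-\nabla f(\z),\y-\z\rangle.\label{eq:coco}
\end{gather}
For either method, define
\[
\h p^t\triangleq\z^t+\nabla f(\z^t)-\h v^t,
\qquad
\h d^t\triangleq\z^{t+1}-\z^t.
\]
Up to an additive constant, the objective of the $\x$-subproblem equals
\begin{equation}\label{eq:pg}
g(\x)+\langle\nabla f(\z^t),\x\rangle+\tfrac12\|\x-\h p^t\|^2.
\end{equation}
Thus the $\x$-update is a proximal-gradient step centered at $\h p^t$, with the gradient taken at $\z^t$. The usual estimate for such a step takes the following form.

\begin{lemma}\label{lem:basic}
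For both methods, all $t\ge0$, and all $\y\in\R^n$,
\begin{equation}\label{eq:basic}
2\zeta(\x^{t+1})+\|\x^{t+1}-\h p^t\|^2
\le2\zeta(\y)+\|\y-\h p^t\|^2+L\|\x^{t+1}-\z^t\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Since $\x^{t+1}$ minimizes \eqref{eq:pg},
\[
g(\x^{t+1})+\tfrac12\|\x^{t+1}-\h p^t\|^2
\le g(\y)-\langle\nabla f(\z^t),\x^{t+1}-\y\rangle+\tfrac12\|\y-\h p^t\|^2.
\]
The upper bound in \eqref{eq:smooth} at $(\x^{t+1},\z^t)$ and the lower bound at $(\y,\z^t)$ give
\[
f(\x^{t+1})\le f(\y)+\langle\nabla f(\z^t),\x^{t+1}-\y\rangle+\tfrac L2\|\x^{t+1}-\z^t\|^2.
\]
Add the two inequalities and multiply by $2$.
\end{proof}

With $\y=\x^t$, inequality \eqref{eq:basic} says that one iteration increases $2\zeta(\x^t)+\|\x^t-\h p^t\|^2$ by at most
\begin{equation}\label{eq:Delta}
\Delta_t\triangleq\|\x^{t+1}-\h p^{t+1}\|^2+L\|\x^{t+1}-\z^t\|^2-\|\x^{t+1}-\h p^t\|^2.
\end{equation}

\begin{lemma}\label{lem:crit}
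Suppose that, for some constants $\alpha>\beta\ge0$, the iterates of ADMM or LADMM satisfy
\[
\Delta_t\le\beta\|\h d^{t-1}\|^2-\alpha\|\h d^t\|^2\qquad\text{for all }t\ge1.
\]
Then the iterates are bounded, and at every cluster point $(\x^*,\z^*,\h v^*)$ the point $\x^*=\z^*$ is d-stationary.
\end{lemma}

\begin{proof}
Let $\Phi_t\triangleq2\zeta(\x^t)+\|\x^t-\h p^t\|^2+\beta\|\h d^{t-1}\|^2$. By \eqref{eq:basic} with $\y=\x^t$ and the hypothesis,
\[
2\zeta(\x^{t+1})\le\Phi_{t+1}\le\Phi_t-(\alpha-\beta)\|\h d^t\|^2\qquad(t\ge1).
\]
Hence $\{\x^t\}$ is bounded by (A1), and $\h d^t\to\h0$ by (A2). From \eqref{eq:v} and the Lipschitz continuity of $\nabla f$ we then get
\[
\x^t-\z^t=\h v^t-\h v^{t-1}\to\h0,
\qquad
\h p^t-\z^t=\nabla f(\z^t)-\h v^t\to\h0 .
\]
So $\{\z^t\}$ and $\{\h v^t\}$ are bounded too. Moreover, along any subsequence on which $\x^t\to\x^*$, the points $\z^t$, $\h p^t$, and $\x^{t+1}$ also tend to $\x^*$. As $\zeta$ is lower semicontinuous, \eqref{eq:basic} gives in the limit
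\[
2\zeta(\x^*)\le2\zeta(\y)+\|\y-\x^*\|^2\qquad\text{for all }\y.
\]
Take $\y=\x^*+\tau\h u$, divide by $2\tau$, and let $\tau\downarrow0$ to obtain $\zeta'(\x^*;\h u)\ge0$.
\end{proof}

The lagged square in $\Phi_t$ is a standard device, used also by \citet{li2015} and \citet{mei2026}. The final passage from a quadratic inequality to d-stationarity follows the latter paper.

\subsection{Convergence of ADMM}\label{sec:admm}

For ADMM the center is not shifted after the first iteration.

\begin{theorem}\label{thm:admm}
Assume \textup{(A1)--(A4)} and $\rho\ge\frac43\lipf$. Then the ADMM iterates are bounded, and so have a convergent subsequence. At every cluster point $(\x^*,\z^*,\h v^*)$, the point $\x^*=\z^*$ is d-stationary for \eqref{prob}.
\end{theorem}

\begin{proof}
Here $L\le\frac34$. Fix $t\ge1$, and write $\h d=\h d^t$ and $\h b=\nabla f(\z^{t+1})-\nabla f(\z^t)$. By \eqref{eq:v} and the $\h v$-update,
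\[
\h p^t=\z^t,\qquad\h p^{t+1}=\z^{t+1},\qquad\x^{t+1}=\z^{t+1}+\h b.
\]
Since $\langle\h b,\h d\rangle\ge\|\h b\|^2$ by \eqref{eq:coco}, and $\|\h b\|\le L\|\h d\|$, we have
\[
\Delta_t=\|\h b\|^2-(1-L)\|\h b+\h d\|^2
\le\|\h b\|^2-\tfrac14\bigl(3\|\h b\|^2+\|\h d\|^2\bigr)
\le-\tfrac14(1-L^2)\|\h d\|^2.
\]
Lemma~\ref{lem:crit} applies with $\alpha=\frac14(1-L^2)$ and $\beta=0$.
\end{proof}

\subsection{Convergence of Linearized ADMM}\label{sec:ladmm}

For LADMM the center is shifted by the most recent gradient difference.

\begin{theorem}\label{thm:ladmm}
Assume \textup{(A1)--(A4)} and $\rho>(1+\sqrt2)\lipf$. Then the conclusions of Theorem~\ref{thm:admm} hold for the LADMM iterates.
\end{theorem}

\begin{proof}
Here $L<\sqrt2-1$. Fix $t\ge1$, define $\h d$ and $\h b$ as before, and put $\h a=\nabla f(\z^t)-\nabla f(\z^{t-1})$. By \eqref{eq:v} and the $\h v$-update,
\[
\h p^t=\z^t+\h a,\qquad\h p^{t+1}=\z^{t+1}+\h b,\qquad\x^{t+1}=\z^{t+1}+\h a.
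\]
Thus $\Delta_t=\|\h a-\h b\|^2+L\|\h a+\h d\|^2-\|\h d\|^2$. Adding $\|\h a+\h b-L\h d\|^2\ge0$ cancels the cross terms that involve $\h a$ and leaves
\begin{align*}
\Delta_t&\le(2+L)\|\h a\|^2+2\bigl(\|\h b\|^2-L\langle\h b,\h d\rangle\bigr)-(1-L-L^2)\|\h d\|^2\\
&\le(2+L)L^2\|\h d^{t-1}\|^2-(1-L-L^2)\|\h d^t\|^2,
\end{align*}
where the second line uses \eqref{eq:coco} and $\|\h a\|\le L\|\h d^{t-1}\|$. Lemma~\ref{lem:crit} applies with $\alpha=1-L-L^2$ and $\beta=(2+L)L^2$, because $\alpha-\beta=(1+L)\bigl(2-(1+L)^2\bigr)>0$.
\end{proof}

\begin{remark}
Theorems~\ref{thm:admm} and~\ref{thm:ladmm} contain Theorems 3 and 4 of \citet{mei2026} in full. Condition \eqref{cond:admm} implies $\rho\ge\frac43\lipf$ because $\sqrt2>\frac43$. Condition \eqref{cond:ladmm} gives $\rho-\lipf>1$ and $\rho-\lipf>2\lipf^2$. Multiplying these yields $(\rho-\lipf)^2>2\lipf^2$, and hence $\rho>(1+\sqrt2)\lipf$.
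\end{remark}

\section{Conclusion}\label{sec:concl}

Subsequential convergence of ADMM and LADMM to d-stationary points follows from the proximal-gradient inequality \eqref{eq:basic} and one short estimate of \eqref{eq:Delta} for each method. Evaluated at the previous iterate, the inequality gives descent and boundedness. Evaluated at a fixed point $\y$ along a convergent subsequence, it gives stationarity. The $\x$-update enters only through the fact that it is a global minimizer, which is why the weak convexity modulus plays no role. The condition $\rho>\sigma_g$ remains useful in computation, where it makes the $\x$-subproblem strongly convex.

\end{document}
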